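\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\diam}{\operatorname{diam}}
\allowdisplaybreaks

\title[Operators from Unordered Samples]{Optimal Approximation of Operators from Unordered Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well integral operators on the unit ball of $C^{k,\alpha}([0,1]^d)$ can be approximated by a transformer that receives $n$ values of the input function but is not told where each was taken. With $r=k+\alpha$ and the best choice of nodes, the worst-case error is $n^{-\beta+o(1)}$, where $\beta=\max\{0,\min\{r/d,r-1\}\}$. The upper bound holds for every Urysohn operator with a kernel that is $C^1$ in the function value. The lower bound holds for one Volterra operator, all choices of nodes and all permutation-invariant models. On an interval, the lack of positions therefore costs exactly one derivative and excludes every polynomial rate for Lipschitz inputs, while for $d\ge2$ and $r>d/(d-1)$ it costs only a constant factor.
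\end{abstract}

\maketitle

\section{Introduction}

In operator learning, a map between function spaces is approximated by a network that reads finitely many values $u(t_1),\dots,u(t_n)$ of the input function \cite{CC,Lu}. The network normally knows which value belongs to which node. On the unit ball of a H\"older space of smoothness $r$ in $d$ variables, the best error obtainable from $n$ such labeled values has the classical order $n^{-r/d}$, both for uniform recovery and for integration \cite{Novak}.

A transformer \cite{Vaswani} has this knowledge only if it is supplied. Without positional encoding it is permutation equivariant, and it is universal only among equivariant maps \cite{Yun}. Approximation theorems for operators accordingly use positional encodings \cite{Shih}, or tokens that contain the node together with the value \cite{Furuya,Yan}.

Zappala and Bagherian \cite{ZB} studied what can be done without positional encoding. They approximate Urysohn operators on compact subsets of $C^{k,\alpha}([a,b])$, $k\ge1$, in an averaged norm. Their model is a \emph{generalized transformer}, a family of transformers combined by a partition of unity on the function space. In their proof the input enters through the weights of this partition, which may depend on the whole function. On their uniform grid the partition cannot be dropped if the input is seen only through its values (Remark~\ref{rmk:grid}). We ask what a single transformer can achieve when the nodes are chosen freely. Such a model sees only the multiset $\{u(t_1),\dots,u(t_n)\}$.

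The closest results on such data belong to unlabeled sensing. Unnikrishnan, Haghighatshoar and Vetterli \cite{UHV} proved that the unordered values of $2m$ generic linear forms determine every vector of $\R^m$; see \cite{Dokmanic,TP} for extensions. This suggests that losing the labels costs a constant factor. However, point evaluations are not generic forms, and a H\"older ball is not finite dimensional. Nonparametric rates are known for noisy samples of monotone functions \cite{RW}, where without noise the labels are recovered by sorting. We know of no earlier worst-case rate for unordered samples of a H\"older ball. Labeling nodes by repeating them gives only a logarithmic rate (Remark~\ref{rmk:universal}).

We find the optimal exponent for every smoothness $r$ and every dimension $d$. The error is
\[
n^{-\beta+o(1)},\qquad \beta=\max\bigl\{0,\ \min\{r/d,\ r-1\}\bigr\}.
\]
The upper bound holds in the uniform norm on the whole unit ball, with one transformer and no partition of unity. The lower bound holds for a fixed linear Volterra operator and for every model that ignores the order of the samples, whatever its size and wherever the nodes are placed. In particular, the range $r>1$ considered in \cite{ZB} is exactly the range in which a polynomial rate is always possible. The bounds match up to constants when $d\ge2$ and $r>d/(d-1)$, where the rate is $n^{-r/d}$, and when $d=1$ and $r>3$, where it is $n^{1-r}$.

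The main step of the lower bound is combinatorial. However $n$ units of weight are distributed on a cycle of length $n$, there are two integer-valued $1$-Lipschitz functions at distance $n^{1-o(1)}$ whose weighted histograms are identical.

Section~\ref{sec:pre} defines the models and reduces the problem to a question about multisets. Section~\ref{sec:upper} constructs the nodes and shows that $O(\log n)$ bits per sample suffice to approach the exponent. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:fp} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
Let $Q=[0,1]^d$ and $r=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. The norm of $C^{k,\alpha}(Q)$ is the maximum of the uniform norms of the derivatives of order at most $k$ and of the $\alpha$-H\"older seminorms of those of order $k$. Its closed unit ball $\B$ is compact in $C(Q)$. For vectors, $|\cdot|$ is the maximum norm. The positive constants $c,C$ may change from line to line, but never depend on the nodes or on their number. We always take $n$ sufficiently large.

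An operator $T:\B\to C(Q)$ is called \emph{Lipschitz} if $\|Tu-Tv\|_\infty\le C\|u-v\|_\infty$. Examples are the identity and all Urysohn operators
\[
T(u)(x)=\int_Q G(u(t),x,t)\,dt
\]
with $G$ and its derivative in the first variable continuous. These include the operators of \cite[Section~3]{ZB}. For the lower bounds we use
\[
T_0(u)(x)=\int_Q (x^1-t^1)_+^2\,u(t)\,dt,
\]
where $x^1,t^1$ are the first coordinates. Its kernel is $C^1$, and it maps $C^{k,\alpha}(Q)$ into itself.

\subsection{Interpolation and staircases}
We use two standard facts.

(I) Let $\varphi$ be defined on a cube of dimension at most $d$, and suppose that its derivatives of order $j\le k$ have $\alpha$-H\"older seminorm at most $2$. Take a uniform grid of mesh $h$ in the cube that has at least $j+1$ points in each direction and comes within $h$ of every point. If $|\varphi|\le\eta$ on the grid, then $\|\varphi\|_\infty\le C(\eta+h^{j+\alpha})$. Indeed, on a subcube of side $O(h)$ the function is within $Ch^{j+\alpha}$ of a Taylor polynomial, which is controlled by its grid values.

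(II) Fix a smooth nondecreasing $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. If $r\ge1$ and the intervals $(y_i,y_i+h)\subset[0,1]$ are disjoint, then every staircase
\[
c\,h^r\sum_i\varepsilon_i\,\chi\bigl((t^1-y_i)/h\bigr),\qquad \varepsilon_i\in\{-1,0,1\},
\]
belongs to $\frac12\B$. This holds because there are at most $1/h$ steps and their derivatives live on disjoint intervals.

\subsection{Models with permutation invariance}
A \emph{scheme} is a list $\tau=(t_1,\dots,t_n)$ of nodes in $Q$, with repetitions allowed. Let $S_\tau u$ be the list $u(t_1),\dots,u(t_n)$ sorted in nondecreasing order. Sorting is $1$-Lipschitz for the maximum norm. We define
\[
e_n(T)=\inf_{\tau}\ \inf_{\Psi}\ \sup_{u\in\B}\|Tu-\Psi(S_\tau u)\|_\infty ,
\]
where $\tau$ has at most $n$ nodes and $\Psi$ is an arbitrary map from lists to functions on $Q$.

Our transformers are compositions of blocks without normalization, as in \cite{Yun}. A block acts on the matrix $Z$ whose rows are the tokens by
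\[
Z\mapsto Z+\operatorname{softmax}(ZW_QW_K^\top Z^\top)ZW_V,
\]
followed by the map $z\mapsto z+\operatorname{ReLU}(zW_1+b_1)W_2+b_2$ on each token. The input consists of the value tokens $(u(t_i),0,\dots,0)$ and one query token $(0,x,0,\dots,0)$, with $x\in Q$. The output $\mathcal W(u)(x)$ is the last coordinate of the query token. No token contains $i$ or $t_i$, so $\mathcal W(u)$ depends only on $S_\tau u$. Let $e_n^{\rm tr}(T)$ be the infimum above restricted to these models.

The next lemma combines the power sums of Deep Sets \cite{Zaheer} with the Leray--Schauder weights used in \cite{ZB}.

\begin{lem}\label{lem:reduction}
Let $\mathbb K\subset C(Q)$ be compact, let $T:\mathbb K\to C(Q)$ be continuous, and put
\[
\diam(T,\tau)=\max\{\|Tu-Tv\|_\infty:\ u,v\in\mathbb K,\ S_\tau u=S_\tau v\}.
\]
Every model $\Psi\circ S_\tau$ has worst-case error at least $\frac12\diam(T,\tau)$ on $\mathbb K$. For every $\epsilon>0$, some transformer with two blocks has error at most $\diam(T,\tau)+\epsilon$. In particular, for $\mathbb K=\B$ we have $e_n(T)\le e_n^{\rm tr}(T)\le2e_n(T)$.
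\end{lem}

\begin{proof}
The first claim is the triangle inequality. For the second, put
\[
p(u)=\Bigl(\frac1{n+1}\sum_{i=1}^n u(t_i)^j\Bigr)_{j=1}^n.
\]
By Newton's identities, $p(u)$ determines $S_\tau u$. By compactness, there is $\delta>0$ such that $|p(u)-p(v)|<\delta$ implies $\|Tu-Tv\|_\infty\le\diam(T,\tau)+\epsilon/2$. Choose a finite $\delta/2$-net $\{p(u_a)\}$ of $p(\mathbb K)$, and set
\[
\mu_a(y)=(\delta-|y-p(u_a)|)_+,\qquad
\Phi(y,x)=\frac{\sum_a\mu_a(y)\,T(u_a)(x)}{\sum_a\mu_a(y)}.
\]
Then $|\Phi(p(u),x)-T(u)(x)|\le\diam(T,\tau)+\epsilon/2$. Moreover, $\Phi$ is uniformly continuous for $x\in Q$ and $y$ within $\delta/4$ of $p(\mathbb K)$.

ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets \cite{LLPS}. In the first block take $W_V=0$, and let the feedforward map write approximations of $z,z^2,\dots,z^n$ into unused coordinates, where $z$ is the first coordinate of the token. In the second block take $W_Q=W_K=0$, and choose $W_V$ to write the average of these coordinates over all $n+1$ tokens into further unused coordinates. The query token has $z=0$, so this average is as close to $p(u)$ as we wish. The second feedforward map writes an approximation of $\Phi$ into the last coordinate.
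\end{proof}

\begin{rmk}\label{rmk:grid}
Let $d=1$ and $t_i=i/n$. Take a fixed nonzero bump $0\le u\in\B$ supported in $(0,1/4)$, and let $v$ be its translate by a multiple of $1/n$ lying in $[1/2,3/4]$. Then $S_\tau u=S_\tau v$, while $T_0(u-v)(1/2)=T_0(u)(1/2)>0$. On the uniform grid, the error therefore does not tend to zero.
\end{rmk}

\begin{rmk}\label{rmk:universal}
Repetitions can serve as labels, an idea that appears in \cite{UHV}. If $m$ grid points are repeated $1,2,\dots,2^{m-1}$ times, the binary expansion of the multiplicity of a value tells where it was taken. By equicontinuity and Lemma~\ref{lem:reduction}, a single transformer then approximates any continuous operator on any compact subset of $C(Q)$. For Lipschitz $T$ on $\B$, fact (I) gives $e_n^{\rm tr}(T)\le C(\log n)^{-r/d}$.
\end{rmk}

\section{Approximation rates for transformers}\label{sec:upper}

Throughout this section $r>1$. Our aim is the rate
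\[
\rho_n=\begin{cases}
n^{1-r}, & r-1<r/d,\\
n^{1-r}(\log n)^r, & r-1=r/d,\\
n^{-r/d}, & r-1>r/d.
\end{cases}
\]
The nodes will form small clusters. The unordered values need not reveal the value of $u$ at a cluster, but we show that they reveal a directional derivative there. We then integrate these derivatives along a network of segments.

Given \emph{offsets} $\theta_{ji}\in[0,1]$, with $1\le j\le m$ and $1\le i\le q$, and given $a,b\in\R^m$, let $Z(a,b)$ be the sorted list of the $mq$ numbers $a_j+b_j\theta_{ji}$. When comparing $(a,b)$ with $(a',b')$, we call $a_j+b_j\theta_{ji}$ and $a'_j+b'_j\theta_{ji}$ the \emph{entries} of cluster $j$, with \emph{slopes} $b_j$ and $b'_j$. Each offset thus has two entries. We put
\[
\nu_j=\sum_{i=1}^q\bigl(\delta_{a_j+b_j\theta_{ji}}-\delta_{a'_j+b'_j\theta_{ji}}\bigr).
\]
The first lemma is a dimension count in the spirit of \cite{UHV,Dokmanic,TP}. Their theorems do not apply directly, since clusters of slope zero can exchange their values. We remove such clusters by counting modulo $q$.

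\begin{lem}\label{lem:slopes}
Let $q=9$, and let the offsets be algebraically independent over $\mathbb Q$. There is $\Lambda<\infty$, depending on the offsets, such that
\[
|b-b'|\le\Lambda\,|Z(a,b)-Z(a',b')|\qquad\text{for all }a,b,a',b'\in\R^m.
\]
\end{lem}

\begin{proof}
Suppose first that $Z(a,b)=Z(a',b')$, so that $\sum_j\nu_j=0$. Let $J$ be the set of $j$ with $(a_j,b_j)\ne(a'_j,b'_j)$ and $(b_j,b'_j)\ne(0,0)$. For $j\notin J$, every point mass of $\nu_j$ is divisible by $9$. The same is therefore true of $\sum_{j\in J}\nu_j$. Hence each of the $18|J|$ entries of the clusters in $J$ equals another of these entries.

Let $\mathbb F$ be the field generated by $a_j,b_j,a'_j,b'_j$, $j\in J$. For an offset $\theta$ of a cluster in $J$, choose one of its entries with nonzero slope, and consider another entry equal to it. If that entry has slope zero, then $\theta\in\mathbb F$. If it has the same offset, then again $\theta\in\mathbb F$, because $(a_j,b_j)\ne(a'_j,b'_j)$. Otherwise $\theta$ is related to another offset of these clusters by an invertible affine map over $\mathbb F$.

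Thus the offsets of these clusters that lie outside $\mathbb F$ fall into affine equivalence classes of size at least two. Adjoining all $9|J|$ offsets to $\mathbb F$ gives a field of transcendence degree at most $4|J|+\frac92|J|$ over $\mathbb Q$. This degree is also at least $9|J|$. So $J$ is empty, and $b=b'$.

For a permutation $\pi$ of the pairs $(j,i)$, let $L_\pi(a,b,a',b')$ be the vector $(a_j+b_j\theta_{ji})$ minus the vector $(a'_j+b'_j\theta_{ji})$ permuted by $\pi$. We have shown that $b-b'$ vanishes on the kernel of the linear map $L_\pi$. Hence $|b-b'|\le\Lambda_\pi|L_\pi(a,b,a',b')|$ for some $\Lambda_\pi$. Take $\Lambda=\max_\pi\Lambda_\pi$.
\end{proof}

The next lemma places the clusters. Its dyadic network, and the resulting threshold $1/r=1-1/d$, are analogous to those of branched transport \cite{Xia}.

\begin{lem}\label{lem:network}
For large $m$ there are points $p_1,\dots,p_m\in Q$ and signed coordinate vectors $v_1,\dots,v_m$, with $p_j+\frac12v_j\in Q$, such that every $w\in2\B$ satisfies
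\[
\max_Q w-\min_Q w\le C\Bigl(\rho_m+\max_j|\partial_{v_j}w(p_j)|\Bigr).
\]
\end{lem}

\begin{proof}
Fix a small $c_0>0$, and let $L$ be the largest integer with $2^{Ld}\le c_0m$. Put
\[
\kappa=d-1-\frac dr,\qquad \Sigma=\sum_{\ell=0}^L2^{\ell\kappa},\qquad
M_\ell=k+\Bigl\lceil\frac{c_0m}{\Sigma}\,2^{-\ell(1+d/r)}\Bigr\rceil .
\]
For $0\le\ell\le L$, divide every edge of the grid of mesh $2^{-\ell}$ into $M_\ell$ equal parts. Take the midpoints of the parts as points $p_j$, with $v_j$ parallel to the edge and of suitable sign. The number of points is at most $C\sum_\ell2^{\ell d}M_\ell\le Cc_0m\le m$. Repeat one of them to reach exactly $m$.

Let $\eta=\max_j|\partial_{v_j}w(p_j)|$. Apply (I) to the derivative of $w$ along an edge of level $\ell$, and integrate. The oscillation of $w$ on this edge is at most
\[
C2^{-\ell}\bigl(\eta+(2^{-\ell}/M_\ell)^{r-1}\bigr)\le C2^{-\ell}\eta+C(\Sigma/m)^{r-1}2^{\ell\kappa}.
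\]
Every vertex of level $L$ is joined to the origin by a path with at most $d$ edges of each level, obtained by deleting binary digits of its coordinates. So $|w-w(0)|\le C(\eta+m^{1-r}\Sigma^r)$ at these vertices. By (I) again,
\[
\|w-w(0)\|_\infty\le C\bigl(\eta+m^{1-r}\Sigma^r+m^{-r/d}\bigr).
\]
The three cases in the definition of $\rho_m$ are $\kappa<0$, $\kappa=0$ and $\kappa>0$. In these cases $\Sigma$ is at most $C$, $C\log m$ and $Cm^{\kappa/d}$, respectively. Since $1-r+\kappa r/d=-r/d$, the claim follows.
\end{proof}

\begin{thm}\label{thm:upper}
Let $r>1$. There is a scheme $\tau$ with at most $n$ nodes such that
\[
u,v\in\B,\quad S_\tau u=S_\tau v\quad\Longrightarrow\quad\|u-v\|_\infty\le C\rho_n.
\]
Consequently, for every Lipschitz operator $T$ there is a transformer $\mathcal W$ with two blocks and no positional information such that
\[
\sup_{u\in\B}\ \sup_{x\in Q}\ |T(u)(x)-\mathcal W(u)(x)|\le C\rho_n .
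\]
The scheme does not depend on $T$.
\end{thm}

\begin{proof}
Let $m=\lfloor n/9\rfloor$. Take the offsets of Lemma~\ref{lem:slopes} and the points of Lemma~\ref{lem:network}. For $0<\delta\le1/2$, use the nodes $p_j+\delta\theta_{ji}v_j$. With $r'=\min\{r,2\}>1$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|S_\tau u-Z(a,b)|\le C\delta^{r'},\qquad a_j=u(p_j),\quad b_j=\delta\,\partial_{v_j}u(p_j).
\end{equation}
Suppose that $S_\tau u=S_\tau v$, and put $w=u-v$. Lemma~\ref{lem:slopes} gives $|\partial_{v_j}w(p_j)|\le C\Lambda\delta^{r'-1}$. Since $\Lambda$ does not depend on $\delta$, we may choose $\delta$ so that this is at most $\rho_m$. By Lemma~\ref{lem:network}, the oscillation of $w$ is at most $C\rho_n$. The values of $w$ at the nodes have sum zero, so $\|w\|_\infty\le C\rho_n$. The second statement follows from Lemma~\ref{lem:reduction}.
\end{proof}

This proof gives no bound on the precision with which the samples must be known. We now show that polynomial precision is enough, at an arbitrarily small cost in the exponent. We use larger clusters with random offsets.

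\begin{lem}\label{lem:stable}
Fix integers $H\ge3$ and $\Gamma\ge1$. For large $m$ and $q=\lceil m^{2/H}\rceil$ there are offsets such that, for all $a,b,a',b'\in[-1,1]^m$,
\[
|Z(a,b)-Z(a',b')|\le m^{-\Gamma}\quad\Longrightarrow\quad|b-b'|\le2m^{7H-\Gamma}.
\]
\end{lem}

\begin{proof}
Take the offsets independent and uniform in $[0,1]$. Put $N=mq\le m^2$ and $\lambda_t=m^{7t-\Gamma}$. Suppose that $a,b,a',b'$ violate the implication. Define
\[
c_j=\min\bigl\{\max(|b_j|,|b'_j|),\ \max(|a_j-a'_j|,|b_j-b'_j|)\bigr\},\qquad J_t=\{j:c_j>\lambda_t\}.
\]
Since $|b_j-b'_j|\le2c_j$, the set $J_H$ is nonempty. Hence $|J_t|\le m^{1/H}|J_{t+1}|$ for some $0\le t<H$. Write $J=J_t$, $J'=J_{t+1}$ and $\lambda=\lambda_t$.

Let $D_j(y)=\nu_j((-\infty,y])$. The sum of all $D_j$ vanishes outside a set of measure at most $N\lambda$. For $j\notin J$, the function $D_j$ is divisible by $q$ outside a set of measure at most $2q\lambda$. So $\sum_{j\in J}D_j$ is divisible by $q$ outside a set of measure at most $3N\lambda$. An isolated entry makes this sum jump by $\pm1$. Therefore each entry of the clusters in $J$ is within $3N\lambda$ of another such entry, which we call its partner. Round $a_j,b_j,a'_j,b'_j$, $j\in J$, to the nearest multiples of $m^{-\Gamma}$. Afterwards each entry is within $5N\lambda$ of its partner, and $c_j\ge m^7\lambda/2$ for $j\in J'$.

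We bound the probability of this event for fixed $t,J,J'$ and fixed rounded parameters. For each of the $M=q|J'|$ offsets in $J'$, select the entry with the larger absolute slope. There are at most $(2N)^M$ ways to assign partners to these entries. Fix one.

If the partner has a different offset, then, given that offset, the condition confines $\theta_{ji}$ to an interval of length $20Nm^{-7}$. If it has the same offset, the condition reads
\[
|(a_j-a'_j)+(b_j-b'_j)\theta_{ji}|\le5N\lambda .
\]
This forces $|b_j-b'_j|\ge m^7\lambda/4$, and so confines $\theta_{ji}$ to an interval of length $40Nm^{-7}$. Draw an arrow from each of the $M$ offsets to the offset of its partner, and discard one condition from each cycle of length at least two. At least $M/2$ conditions remain. The offsets can now be revealed in an order in which each remaining condition involves only its own offset and earlier ones. The probability, summed over the assignments of partners, is thus at most
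\[
(2N)^M(40Nm^{-7})^{M/2}\le(160/m)^{M/2}\le2^{-q|J'|}.
\]
For $|J'|=i$ there are at most $\exp(Ci\,m^{1/H}\log m)$ choices of $t,J,J'$ and the rounded parameters, with $C$ depending on $H$ and $\Gamma$. Since $q\ge m^{2/H}$, the sum of the resulting bounds over $i\ge1$ is less than $1$ for large $m$.
\end{proof}

\begin{thm}\label{thm:precision}
Let $r>1$ and $\gamma>0$. There is $C_1$ such that, for large $n$, some scheme $\tau$ with at most $n$ nodes satisfies
\[
u,v\in\B,\quad|S_\tau u-S_\tau v|\le n^{-C_1}\quad\Longrightarrow\quad\|u-v\|_\infty\le n^{-\min\{r/d,\,r-1\}+\gamma}.
\]
\end{thm}

\begin{proof}
Fix a large $H$, and let $m$ be maximal with $m\lceil m^{2/H}\rceil\le n$. Then $m\ge cn^{H/(H+2)}$. Choose $E$ with $E(r'-1)\ge7H+2+r$, and put $\delta=m^{-E}$, $\Gamma=\lfloor Er'\rfloor-1$ and $C_1=\Gamma+1$. Use the nodes $p_j+\delta\theta_{ji}v_j$ with the offsets of Lemma~\ref{lem:stable}.

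By \eqref{eq:taylor}, the lists $Z$ attached to $u$ and $v$ differ by at most $C\delta^{r'}+n^{-C_1}\le m^{-\Gamma}$. So $w=u-v$ satisfies
\[
|\partial_{v_j}w(p_j)|\le2m^{7H-\Gamma+E}\le2m^{-r}.
\]
The mean of $w$ over the nodes has absolute value at most $n^{-C_1}\le m^{-r}$. Lemma~\ref{lem:network} now gives $\|w\|_\infty\le C\rho_m$, which suffices when $H$ is large in terms of $\gamma$.
\end{proof}

\section{Lower bounds for permutation-invariant models}\label{sec:lower}

We now take an arbitrary scheme and any $r>0$, and construct two distant functions with the same samples. The nodes may be repeated or clustered at many scales, and the two functions must agree in the number of nodes above \emph{every} height. The pigeonhole principle achieves this at one height. We correct the remaining heights in stages, from coarse to fine, using fresh parts of the domain at each stage.

Put $s=\lceil3\log_2n\rceil$, so that $2^s>sn+1$. Among any $s$ integers in $[0,n]$, two different subfamilies have the same sum, by the counting argument familiar from the distinct subset sums problem \cite{Erdos}. These integers therefore satisfy a nontrivial linear relation with coefficients in $\{-1,0,1\}$. A standard exchangeability argument lets us cancel a prescribed term while keeping control of the distribution of the terms used. We write $\Z_n=\Z/n\Z$.

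\begin{lem}\label{lem:cancel}
Let $X:\Z_n\to\{0,\dots,n\}$ and $K\ge s$. There is a randomized rule which, given $y_1,\dots,y_K\in\Z_n$, either fails or returns a set $I\subset\{2,\dots,K\}$ with $|I|\le s-1$ and signs $\varepsilon_i$ such that
\[
X(y_1)+\sum_{i\in I}\varepsilon_iX(y_i)=0.
\]
Put $I=\emptyset$ on failure. If the $y_i$ are independent and uniform, then the rule fails with probability at most $s/K$, and
\[
\mathbb E\,\#\{i\in I:y_i=y\}\le(s-1)/n\qquad\text{for every }y\in\Z_n .
\]
\end{lem}

\begin{proof}
Order the indices uniformly at random. While at least $s$ indices remain, take the first $s$ and choose a nontrivial relation among their values $X(y_i)$, by a fixed rule depending only on the ordered list of values. Remove the support of the relation and call it a class. Fewer than $s$ indices are left at the end. The rule fails if $1$ is among them. Otherwise $I$ is the rest of the class of $1$, and the signs come from its relation.

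For independent uniform $y_i$, the joint law of the $y_i$ and the classes is invariant under relabeling of the indices. This gives the failure bound. Write $i\sim1$ if $i$ and $1$ belong to one class. Exchanging $1$ and $i$, we obtain
\[
\sum_{i\ne1}\mathbb P(i\sim1,\ y_i=y)=\sum_{i\ne1}\mathbb P(i\sim1,\ y_1=y)\le(s-1)\,\mathbb P(y_1=y).\qedhere
\]
\end{proof}

From now on, let
\[
\omega_n=\exp\bigl(-C_0\sqrt{\log n\,\log\log n}\bigr)=n^{-o(1)},
\]
where $C_0$ is a sufficiently large absolute constant.

\begin{lem}\label{lem:twins}
Let $\mu$ be a measure on $\Z_n$ with nonnegative integer weights and total mass at most $n$. There are $f,g:\Z_n\to\{0,\dots,n\}$ such that
\begin{enumerate}
\item $|f(y+1)-f(y)|\le1$ and $|g(y+1)-g(y)|\le1$ for all $y$;
\item $\mu(f=i)=\mu(g=i)$ for all $i$;
\item $\max(f-g)\ge n\omega_n$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $F:\Z\to\Z$ with $F(y+1)-F(y)=\mu(\{y\bmod n\})$. For $0\le\ell\le n$, the increment $X_\ell(y)=F(y+\ell)-F(y)$ lies in $[0,n]$ and depends only on $y\bmod n$. Set
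\[
D=\Bigl\lceil\sqrt{\frac{\log n}{\log\log n}}\,\Bigr\rceil,\quad K=4(2s)^{D+1},\quad
R=\Bigl\lfloor\Bigl(\frac n{12K^4}\Bigr)^{\frac1{D+1}}\Bigr\rfloor,\quad A=R^D.
\]
Both $\log K$ and $(\log n)/(D+1)$ are $O(\sqrt{\log n\log\log n})$. Hence $R\ge2$ for large $n$, and
\begin{equation}\label{eq:params}
RA\le\frac n{12K^4},\qquad A\ge\frac{n^{1-1/(D+1)}}{12\cdot2^DK^4}\ge2n\omega_n .
\end{equation}
We call $h\in\{0,\dots,A-1\}$ a \emph{height}. For $0\le j\le D$, divide the heights into \emph{$j$-blocks} of $R^{D-j}$ consecutive elements. Let $h_j$ be the least element of the $j$-block of $h$, so that $h_0=0$ and $h_D=h$. Put $\ell_0=A$, and $\ell_j=h_j-h_{j-1}$ for $j\ge1$. The number $\ell_j$ depends only on the $j$-block, and $\ell_j\le\min\{A,R^{D-j+1}\}$.

\smallskip
\emph{Step 1: two increasing families of sets.}
We build sets $U_h,V_h\subset\Z_n$ from pieces called \emph{lanes}. There are $s$ lanes of stage $0$. For $1\le j\le D$ there are $(2s)^j$ groups of lanes of stage $j$, with $K-1$ lanes in each group. In total there are at most $K^2$ lanes. Each lane has a base $z\in\{0,\dots,n-1\}$, and the bases are independent and uniform.

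On each $j$-block, a lane of stage $j$ has the \emph{anchor} $y=z+2Rh_j$ and a \emph{mode} $\varepsilon\in\{-1,0,1\}$, to be chosen in Step 2. At height $h$, the lane contributes to $U_h$ and $V_h$, respectively, the integer intervals
\[
[\,z-h,\ y+h-h_j+\varepsilon^+\ell_j)\qquad\text{and}\qquad[\,z-h,\ y+h-h_j+\varepsilon^-\ell_j),
\]
reduced modulo $n$. Here $\varepsilon^\pm=\max\{\pm\varepsilon,0\}$.

The left endpoints strictly decrease with $h$. The right endpoints strictly increase, whatever the modes are. This is clear inside a block. Between blocks the anchor increases by $2R^{D-j+1}$, which exceeds $h-h_j+\ell_j$. Consequently
\begin{equation}\label{eq:nested}
U_h+\{-1,0,1\}\subset U_{h+1},\qquad V_h+\{-1,0,1\}\subset V_{h+1}\qquad(h<A-1).
\end{equation}
All the intervals of a lane lie in its \emph{territory} $[z-A,z+2RA)$, which has length at most $3RA<n$. Two given territories meet modulo $n$ with probability at most $6RA/n$. By \eqref{eq:params}, all territories are disjoint with probability at least $3/4$.

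The masses of the two intervals of a lane of stage $j$ differ by $\varepsilon X_{\ell_j}(y+h-h_j)$. Let $\Delta_j(h)$ be the sum of these differences over all lanes of stages $0,\dots,j$. When the territories are disjoint,
\begin{equation}\label{eq:mass}
\mu(U_h)-\mu(V_h)=\Delta_D(h).
\end{equation}

\smallskip
\emph{Step 2: choice of the modes.}
At stage $j$ we try to make $\Delta_j$ vanish at the first height of every $j$-block. For each $j$-block we also construct a list $P_j$ of at most $(2s)^{j+1}$ pairs $(p,\sigma)\in\Z\times\{\pm1\}$ such that, for all $h$ in the block,
\begin{equation}\label{eq:list}
\Delta_j(h)=\sum_{(p,\sigma)\in P_j}\sigma F(p+h-h_j).
\end{equation}
The construction is made whether or not the territories are disjoint.

At stage $0$, the modes are the coefficients of a nontrivial relation among the $s$ numbers $X_A(z)$, with at least one coefficient equal to $+1$. Then $\Delta_0(0)=0$. The list $P_0$ consists of $(z+A,\varepsilon)$ and $(z,-\varepsilon)$ for each lane with $\varepsilon\ne0$.

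Now take a $j$-block with $j\ge1$. Write $\ell=\ell_j$, and let $P_{j-1}$ be the list of the $(j-1)$-block containing it. Assign the $a$-th pair $(p,\sigma)$ of this list to the $a$-th group of lanes of stage $j$. Apply the rule of Lemma~\ref{lem:cancel}, with fresh randomness, to $X=X_\ell$, to $y_1=p$, and to the anchors $y_2,\dots,y_K$ of that group, all read modulo $n$. Lane $i\in I$ receives the mode $\sigma\varepsilon_i$ on this block. All lanes of stage $j$ not selected in this way receive the mode $0$.

To form $P_j$, replace each pair $(p,\sigma)$ by its \emph{descendants}
\[
(p+\ell,\sigma),\qquad (y_i+\ell,\sigma\varepsilon_i),\quad(y_i,-\sigma\varepsilon_i)\qquad(i\in I).
\]
There are fewer than $2s$ of these. Identity \eqref{eq:list} persists because $h-h_{j-1}=\ell+h-h_j$. Moreover,
\[
\Delta_j(h_j)-\Delta_{j-1}(h_{j-1})=\sum_{(p,\sigma)\in P_{j-1}}\sigma\Bigl(X_\ell(p)+\sum_{i\in I}\varepsilon_iX_\ell(y_i)\Bigr),
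\]
and this vanishes if the rule never fails on the block. Call $h$ \emph{good} if no failure occurs on any of the blocks containing it. For good $h$, we obtain $\Delta_D(h)=\Delta_0(0)=0$.

\smallskip
\emph{Step 3: many heights are good.}
Fix $h$, and let $P_0,\dots,P_D$ be the lists of its blocks. We claim that, for every $y\in\Z_n$,
\begin{equation}\label{eq:intensity}
\mathbb E\,\#\{(p,\sigma)\in P_j:\ p\equiv y\}\le(2s)^{j+1}/n .
\end{equation}
For $j=0$ this holds because the $2s$ candidates $z$ and $z+A$ are each uniform modulo $n$. Suppose that it holds for $j-1$. Then every $\phi:\Z_n\to[0,\infty)$ satisfies
\begin{equation}\label{eq:average}
\mathbb E\sum_{(p,\sigma)\in P_{j-1}}\phi(p)\le(2s)^j\,\frac1n\sum_{p\in\Z_n}\phi(p).
\end{equation}
The number $\ell_j$ is not random. The anchors of stage $j$ on the block of $h$ are independent and uniform modulo $n$, and they are independent of $P_{j-1}$. So, given $P_{j-1}$, the expected number of descendants of $(p,\sigma)$ at the residue $y$ is a fixed function $\phi(p)$. By Lemma~\ref{lem:cancel}, its average over $\Z_n$ is at most $(1+2(s-1))/n\le2s/n$. Thus \eqref{eq:average} proves \eqref{eq:intensity} for $j$.

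Next apply \eqref{eq:average} with $\phi(p)$ equal to the probability that the rule fails given $y_1=p$. Its average is at most $s/K$. Therefore
\[
\mathbb P(h\text{ is not good})\le\sum_{j=1}^D(2s)^j\frac sK\le\frac{(2s)^{D+1}}K=\frac14 .
\]
By Markov's inequality, at least $A/2$ heights are good with probability at least $1/2$. Fix an outcome for which this holds and the territories are disjoint.

\smallskip
\emph{Step 4: the functions.}
Put
\[
f=\sum_{h\text{ good}}\mathbf 1_{U_h},\qquad g=\sum_{h\text{ good}}\mathbf 1_{V_h}.
\]
By \eqref{eq:nested}, two neighboring points are separated by at most one $U_h$ and at most one $V_h$. This gives (1). If $h$ is the $i$-th largest good height, then $\{f\ge i\}=U_h$ and $\{g\ge i\}=V_h$. These sets have equal mass by \eqref{eq:mass}, which gives (2). Finally, let $z$ be the base of a lane of stage $0$ with mode $+1$. Its intervals are $[z-h,z+h+A)$ and $[z-h,z+h)$. The point $z+A-1$ therefore lies in every $U_h$ and in no $V_h$. At this point $f-g\ge A/2$, and (3) follows from \eqref{eq:params}.
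\end{proof}

We can now prove the main lower bound. It holds even for the $L^1$ error, so averaging over the query point does not improve the exponent.

\begin{thm}\label{thm:lower}
Let $r>0$ and $d\ge1$. For every scheme $\tau$ with at most $n$ nodes there are $u,v\in\B$ with $S_\tau u=S_\tau v$ and
\[
\|T_0u-T_0v\|_{L^1(Q)}\ge c\max\bigl\{n^{-r/d},\ n^{-(r-1)_+}\,\omega_n^5\bigr\}.
\]
Consequently, both $e_n(T_0)$ and $e_n^{\rm tr}(T_0)$ equal
\[
n^{-\beta+o(1)},\qquad\beta=\max\bigl\{0,\min\{r/d,r-1\}\bigr\},
\]
and they have exact order $n^{-r/d}$ when $d\ge2$ and $r>d/(d-1)$. The same conclusions hold with the identity in place of $T_0$.
\end{thm}

\begin{proof}
The bound $n^{-r/d}$ is Bakhvalov's classical bump argument; see \cite{Novak}. Divide $Q$ into $N^d$ equal cubes, where $N$ is the least even integer with $N^d\ge4n$. At least half of the cubes in $\{t^1\le1/2\}$ have no node in their interior. Let $u$ consist of a rescaled nonnegative bump of height $cN^{-r}$ in each such cube, and let $v=0$. Then $S_\tau u=S_\tau v$, and $T_0(u)(x)\ge cN^{-r}$ for $x^1\ge3/4$.

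For the second bound, put $r_*=\max\{r,1\}$ and $h=1/(2n)$. Among the $2n$ intervals $(ih,(i+1)h)$, choose $n-1$ that contain the first coordinate of no node. Their complement in $[0,1]$ consists of $n$ closed intervals $J_0,\dots,J_{n-1}$, listed from left to right, some of which may be points. Let $\mu(\{y\})$ be the number of nodes with first coordinate in $J_y$, and take $f,g$ from Lemma~\ref{lem:twins}.

Let $u$ depend only on $t^1$, equal $ch^{r_*}f(y)$ on $J_y$, and follow a rescaled copy of $\chi$ across each chosen interval. Define $v$ from $g$ in the same way. Each is a staircase plus a constant of size at most $1/2$, so $u,v\in\B$ by (II). For $r<1$ we apply (II) with exponent $1$ and use $|y-y'|\le|y-y'|^r$ on $[0,1]$. Property (2) of Lemma~\ref{lem:twins} says that $S_\tau u=S_\tau v$.

The function $w=u-v$ has Lipschitz constant at most $Cn^{1-r_*}$ and maximum at least $cn^{1-r_*}\omega_n$. Hence $w\ge a$ on a subinterval of $[0,1]$ of length $4\lambda$, where $a=cn^{1-r_*}\omega_n$ and $\lambda=c\omega_n$. As a function of one variable, $\Phi=T_0w$ satisfies $\Phi'''=2w$. For $x$ in the first quarter of that subinterval,
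\[
\Phi(x+3\lambda)-3\Phi(x+2\lambda)+3\Phi(x+\lambda)-\Phi(x)\ge2a\lambda^3 .
\]
Integration in $x$ gives $8\|\Phi\|_{L^1}\ge2a\lambda^4\ge cn^{1-r_*}\omega_n^5$.

The consequences follow from Lemma~\ref{lem:reduction}, together with Theorem~\ref{thm:upper} for $r>1$ and Remark~\ref{rmk:universal} for $r\le1$. For the identity, use $\|T_0w\|_\infty\le\|w\|_\infty$.
\end{proof}

\begin{rmk}
With labeled samples, the optimal error for $T_0$ has order $n^{-r/d}$, by (I) and the bump argument. On an interval, for instance, positional information improves the rate from $n^{-\alpha+o(1)}$ to $n^{-1-\alpha}$ on $C^{1,\alpha}$, and from $n^{-o(1)}$ to $n^{-1}$ on Lipschitz functions. Since $\Psi$ is arbitrary, additional depth, heads or normalization layers cannot close these gaps.
\end{rmk}

For smoother functions on an interval, a translation argument removes the factor $\omega_n^5$.

\begin{thm}\label{thm:sharp}
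Let $d=1$. Then $e_n(T)$ and $e^{\rm tr}_n(T)$ have exact order $n^{1-r}$ if $T$ is the identity and $r>2$, or if $T=T_0$ and $r>3$.
\end{thm}

\begin{proof}
Only the lower bound is needed. Put $\xi=2/r$ in the first case and $\xi=6/(r+3)$ in the second, so that $0<\xi<1$. Sort the nodes with multiplicity. They cut $[0,1]$ into at most $n+1$ gaps, possibly empty, which we number from left to right. For some $m\ge1$ there are $m$ gaps of length at least
\[
g=c\,m^{-\xi}n^{\xi-1}.
\]
Otherwise, summing the lengths in decreasing order would give a total below $1$ for small $c$. Note that $g^r=cn^{2-r}m^{-2}$ in the first case, and $g^{r+3}=cn^{3-r}m^{-6}$ in the second.

Suppose that $m^2<100n$. Let $v=0$, and let $u$ have a nonnegative bump of width $g$ and height $cg^r$ in each of the $m$ gaps. In the first case $\|u\|_\infty=cg^r\ge cn^{1-r}$. In the second,
\[
T_0(u)(1)\ge c\sum_{i=1}^m(ig)^2g^{r+1}\ge cm^3g^{r+3}\ge cn^{1-r}.
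\]

Suppose now that $m^2\ge100n$. Let $I_1$ and $I_2$ be the sets of indices of the first and the last $\lfloor m/3\rfloor$ of the $m$ gaps. Some $j\in\{1,\dots,n\}$ occurs at least $\lfloor m/3\rfloor^2/n$ times as a difference between an element of $I_2$ and an element of $I_1$. So there are $i_1<\dots<i_{2p}$ in $I_1$, with $p\ge cm^2/n$, whose translates by $j$ lie in $I_2$.

Let $u$ be a staircase that starts at $0$, rises by $cg^r$ in each of the gaps $i_1,\dots,i_p$, and falls by the same amount in each of $i_{p+1},\dots,i_{2p}$. Define $v$ likewise with the translated indices. Both lie in $\B$ by (II). The nonzero samples of $v$ are those of $u$ shifted by $j$ places, so $S_\tau u=S_\tau v$. The supports are disjoint, and in the first case
\[
\|u-v\|_\infty=cpg^r\ge cn^{1-r}.
\]
In the second case, let $x$ be the left endpoint of the first gap of $I_2$. Then $v=0$ on $[0,x]$, and the support of $u$ lies at least $mg/3$ to the left of $x$. Since $\int u\ge cp^2g^{r+1}$,
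\[
T_0(u-v)(x)\ge c(mg)^2p^2g^{r+1}\ge cm^6n^{-2}g^{r+3}=cn^{1-r}.\qedhere
\]
\end{proof}

\section{Further perspectives}\label{sec:fp}

The exponent is determined for all $r$ and $d$, but some lower-order factors are not. For $T_0$, our bounds differ by a factor $n^{o(1)}$ when $d=1$ and $r\le3$, and when $d\ge2$ and $r\le d/(d-1)$. For Lipschitz functions on an interval, the error lies between $\exp(-C\sqrt{\log n\log\log n})$ and $C/\log n$. We do not know whether Lemma~\ref{lem:twins} holds with a negative power of $\log n$ in place of $\omega_n$. By Remark~\ref{rmk:universal}, it cannot hold with a constant.

Our schemes consist of tight clusters, while the uniform grid does not give convergence at all. An intermediate choice is one random node in each cell of a uniform partition, as in the averaged norm of \cite{ZB}. It is open whether such a scheme attains the exponent $r-1$ on an interval.

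Finally, we have counted samples and their precision, not network parameters. The network of Lemma~\ref{lem:reduction} may be very large. It remains to decide whether the rate $n^{-\beta+o(1)}$ can be reached, for operators with smooth kernels, by transformers of size polynomial in $n$.

\end{document}
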